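\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{SC}
\DeclareMathOperator{\len}{len}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\gp}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Randomized Distortion 2 Characterizes Trees\\ Among Unbounded Geodesic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomized social choice mechanisms that see only the rankings of agents whose costs are distances in a metric space. Anshelevich and Postl achieved the optimal distortion of 2 on the line and suggested that 2 might be achievable in general. This is now known to be false. We determine where it is true, among all unbounded geodesic spaces: distortion 2 is achievable if and only if the space is a tree, and it is achievable up to an additive constant in the average cost if and only if the space is Gromov hyperbolic. In both statements, every other unbounded geodesic space forces a factor of at least $2+\eta_0$, for an absolute constant $\eta_0>0$. One mechanism gives all of our upper bounds: draw a random jury of five or seven agents and select its Copeland winner. On trees with $\alpha$-decisive agents this mechanism has distortion $\frac{3+\alpha}{2}$, which is optimal over the class of trees for every $\alpha\in[0,1]$. We also give explicit lower bounds above 2 for the Euclidean and Manhattan planes.
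\end{abstract}

\section{Introduction}

In spatial models of social choice, agents and alternatives are points of a metric space, and the cost of an alternative to an agent is the distance between them. The space may be a road network, a hierarchy of topics, or a space of political opinions. We would like to select an alternative of small average cost, but a ballot reports only a ranking. The \emph{distortion} of a mechanism measures what is lost as a result: it is the largest possible ratio of the expected cost of the winner to the cost of the best alternative \cite{PR,ABEPS}.

For randomized mechanisms, the natural target is 2. A tied election between two alternatives shows that nothing smaller is possible. Anshelevich and Postl \cite{AP} reached 2 for two alternatives, on the line, and in a simplex, and ended their paper with the suspicion that it can always be reached. If so, the difficulty of an arbitrary election would be no greater than that of a two-way tie. This turned out to be false \cite{CR,PS}, and the optimal distortion for general metrics is now known to lie between $2.1126$ and $2.1248$ \cite{CR,CFHRWY}.

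These results concern an adversary who may choose any metric at all. They leave open what happens in the spaces in which spatial voting is usually modeled. Is distortion 2 possible in the plane, or on a network? What property of the line makes it possible there?

Our goal is to answer this question for all \emph{unbounded geodesic} spaces, that is, unbounded spaces in which any two points are joined by a path whose length is their distance. This class contains all nontrivial normed spaces, the classical hyperbolic spaces, and all connected graphs of infinite diameter with unit-length edges. We show that the relevant property is the absence of cycles, and that at large scales it is negative curvature in the sense of Gromov.

\subsection{Our Contributions}

Let $\dist(\cX)$ be the best distortion achievable when agents and alternatives are known to lie in the space $\cX$, but their locations are unknown. Let $\dist_\infty(\cX)$ be the best factor achievable when we also allow an additive error in the average cost that depends only on $\cX$. As in \cite{AP}, locations may coincide, and agents break ties arbitrarily. Our main result is the following.

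\begin{thm}\label{thm:main}
There is an absolute constant $\eta_0>0$ such that the following hold for every unbounded geodesic space $\cX$.
\begin{enumerate}
\item If $\cX$ is a tree, then $\dist(\cX)=2$. Otherwise $\dist(\cX)\ge 2+\eta_0$.
\item If $\cX$ is Gromov hyperbolic, then $\dist_\infty(\cX)=2$. Otherwise $\dist_\infty(\cX)\ge 2+\eta_0$.
\end{enumerate}
\end{thm}

The upper bounds come from a single mechanism, which we call \emph{Random Jury}. It draws five agents with probability $\frac35$ and seven agents with probability $\frac25$, and selects a Copeland winner of their rankings. It knows nothing about the space. Thus, whenever any mechanism achieves distortion 2 on an unbounded geodesic space, seven random ballots already suffice, however many agents and alternatives there are. Six independent random ballots do not suffice even on the line.

Table~\ref{tab:results} lists our bounds. On trees, Random Jury is optimal at every level $\alpha$ of decisiveness simultaneously, with distortion $\frac{3+\alpha}{2}$. On any $\delta$-hyperbolic metric, geodesic or not, its expected average cost is at most $2\,\opt+20\delta$.

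\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Setting & Result \\ \hline
Trees & exactly $2$ \\ \hline
Trees, $\alpha$-decisive agents & exactly $(3+\alpha)/2$ \\ \hline
$\delta$-hyperbolic metrics & cost at most $2\,\opt+20\delta$ \\ \hline
Unbounded geodesic, not a tree & at least $2+\eta_0$ \\ \hline
Unbounded geodesic, not hyperbolic & at least $2+\eta_0$, even with additive error \\ \hline
Manhattan plane & at least $2.0288$ \\ \hline
Euclidean plane & at least $2.0028$ \\ \hline
\end{tabular}
\caption{The first two rows are worst cases over all trees. All upper bounds are achieved by Random Jury. All lower bounds apply to every randomized mechanism.}
\label{tab:results}
\end{table}

The lower bounds in Theorem~\ref{thm:main} use only three alternatives. We take a nearly tied election in which a few agents favor a compromise alternative. Instances on a line force the mechanism to give the compromise a certain probability. We then place the same election elsewhere in the space, and obtain an inequality between distances. This inequality makes geodesics toward infinity merge, and so rules out cycles.

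Our proof of the gap uses a limiting argument and gives no numerical value for $\eta_0$. For the two planes we give explicit bounds by a direct calculation. We do not classify bounded spaces, but the same calculation shows that every finite connected graph other than a tree or a single cycle has edge lengths for which distortion 2 is impossible.

\subsection{Related Work}

Distortion was introduced by Procaccia and Rosenschein \cite{PR}, and its metric version by Anshelevich et al.\ \cite{ABEPS}. The optimal deterministic distortion is 3 \cite{GHS}, and the lower bound holds on the line. The conjecture that randomization achieves 2 \cite{AP,GKM} was refuted by Charikar and Ramakrishnan \cite{CR} and by Pulyassary and Swamy \cite{PS}, using general metrics. The general upper bound was brought below 3 in \cite{CRWW} and improved in \cite{Frank,Ye,Shah}; the current best is $2.1248$, due to Cai et al.\ \cite{CFHRWY}. To our knowledge, no better upper bound was known for trees, and no lower bound above 2 was known for Euclidean space.

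The results closest to ours are the mechanisms with distortion 2 on the line due to Anshelevich and Postl \cite{AP} and to Feldman, Fiat, and Golomb \cite{FFG}. Both use the order of the alternatives along the line. The inequality in our Lemma~\ref{lem:poly} is the condition underlying the spike mechanism of \cite{FFG}. We show that sampling enforces it on every edge of an unknown tree at once. That majorities on a tree are governed by a median point is classical; see Hansen and Thisse \cite{HT}.

Decisiveness was defined in \cite{AP}. For general $\alpha$-decisive metrics with $m$ alternatives, Gkatzelis, Halpern, and Shah \cite{GHS} proved a randomized upper bound of $2+\alpha-\frac2m$ and a lower bound tending to $\frac{3+\alpha}{2}$. We show that this last value is the exact answer for trees. For general $0$-decisive metrics it is not: Hajiaghayi and Mahdavi \cite{HM} place the answer between $1+1/\sqrt3$ and $\frac74$.

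Mechanisms that consult a few random agents appear in \cite{GAX,FGMS,FGMP}. In particular, Fain et al.\ \cite{FGMS} analyze medians of three points on median graphs one cut at a time, in a model where agents bargain over all vertices. Copeland on a sample of size logarithmic in $m$ is studied in \cite{AFP}. On the geometric side, we use standard facts from \cite{BH} and a theorem of Frigerio and Sisto \cite{FS}, which refines a result of Gromov \cite{Gromov}.

\section{Preliminaries}

\paragraph{Social Choice with Ordinal Preferences.} There is a finite set $N$ of $n$ agents and a finite set $M$ of $m$ alternatives. A \emph{profile} $\sigma$ gives a strict ranking $\succ_i$ of $M$ for each agent $i$. A \emph{mechanism} $f$ assigns to each profile a probability distribution on $M$. Given an odd number of rankings, $Y$ \emph{defeats} $Z$ if most of them place $Y$ above $Z$, and a \emph{Copeland winner} is an alternative that defeats the largest number of others. If $X$ defeats a Copeland winner $W$, then $W$ defeats some alternative that defeats $X$, since otherwise $X$ would have more victories than $W$.

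\paragraph{Social Cost and Distortion.} An \emph{instance} in a metric space $(\cX,d)$ consists of a location in $\cX$ for each agent and alternative, together with a profile such that $Y\succ_i Z$ implies $d(i,Y)\le d(i,Z)$. Locations need not be distinct. The instance is \emph{$\alpha$-decisive}, for $\alpha\in[0,1]$, if each agent's distance to her first choice is at most $\alpha$ times her distance to her second choice. Every instance is $1$-decisive. We write
\[
\cost(Y)=\frac1n\sum_{i\in N}d(i,Y),\qquad \opt=\min_{Y\in M}\cost(Y).
\]
A mechanism $f$ has \emph{guarantee $(\lambda,K)$} on $\cX$, where $K\ge0$, if every instance in $\cX$ satisfies
\[
\E_{W\sim f(\sigma)}[\cost(W)]\le\lambda\,\opt+K .
\]
When $K=0$ we say that its distortion is at most $\lambda$. We define $\dist(\cX)$ as the infimum of the $\lambda$ for which some mechanism has guarantee $(\lambda,0)$ on $\cX$, and $\dist_\infty(\cX)$ in the same way with any finite $K$ allowed. The mechanism may be designed for $\cX$, but it sees only $\sigma$.

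\paragraph{Trees and Hyperbolic Spaces.} A \emph{geodesic} is an isometric copy of a real interval, and a space is \emph{geodesic} if any two points are joined by one. A \emph{tree} (also called a real tree) is a geodesic space with no simple closed curve. Equivalently, each side of each geodesic triangle lies in the union of the other two sides. Finitely many points in a tree span an ordinary finite tree with edge lengths, whose edges we regard as intervals.

The \emph{Gromov product} of $x$ and $y$ at $o$ is $\gp{x}{y}_o=\frac12(d(o,x)+d(o,y)-d(x,y))$. In a tree, this is the length of the common part of the paths from $o$ to $x$ and from $o$ to $y$. A metric is \emph{$\delta$-hyperbolic} if
\begin{equation}\label{eq:hyp}
\gp{x}{z}_o\ge\min\{\gp{x}{y}_o,\gp{y}{z}_o\}-\delta\qquad\text{for all }o,x,y,z,
\end{equation}
and \emph{(Gromov) hyperbolic} if this holds for some finite $\delta$. For geodesic spaces, being hyperbolic is equivalent to each side of each geodesic triangle lying within a uniformly bounded distance of the other two \cite[Chapter III.H.1]{BH}.

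\paragraph{Example.} Suppose that there are two alternatives, and that a fraction $s$ of the agents prefer $Y$ to $X$. On a line, place $X$ and its supporters at $0$, the supporters of $Y$ at $L$, and $Y$ at $2L$. Then $\cost(X)=sL$ and $\cost(Y)=sL+2(1-s)L$. If the mechanism selects $Y$ with probability $p(Y)$, a guarantee $(\lambda,K)$ requires, as $L\to\infty$, that
\begin{equation}\label{eq:two}
2(1-s)\,p(Y)\le(\lambda-1)\,s .
\end{equation}
For $s=\frac12$ we may assume $p(Y)\ge\frac12$, which gives the lower bound $\lambda\ge2$ of \cite{AP,FFG}. An unbounded geodesic space contains arbitrarily long segments, so for any such space $\dist(\cX)\ge\dist_\infty(\cX)\ge2$.

\section{Achieving Distortion 2}\label{sec:upper}

Our mechanism is given as Algorithm~\ref{alg:jury}. An agent who is drawn several times counts as several jurors.

\begin{algorithm}[h]
\caption{Random Jury}\label{alg:jury}
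\begin{algorithmic}
\REQUIRE A preference profile $\sigma$
\ENSURE A random alternative $W$
\STATE $k\gets5$ with probability $\frac35$, and $k\gets7$ with probability $\frac25$
\STATE $j_1,\dots,j_k\gets$ independent, uniformly random agents
\STATE $W\gets$ any Copeland winner of the rankings of $j_1,\dots,j_k$
\end{algorithmic}
\end{algorithm}

Let $\mu_k(s)=\sum_{r>k/2}\binom kr s^r(1-s)^{k-r}$. A group containing a fraction $s$ of the agents holds a majority of the jury with probability
\[
\varphi(s)=\tfrac35\mu_5(s)+\tfrac25\mu_7(s)=6s^3+5s^4-30s^5+28s^6-8s^7 .
\]
The weights are chosen so that $\varphi$ meets requirement (\ref{eq:two}) with $\lambda=2$.

\begin{lem}\label{lem:poly}
For all $s\in[0,1]$, we have $2(1-s)\varphi(s)\le s$.
\end{lem}
\begin{proof}
Expanding both sides verifies that
\[
s-2(1-s)\varphi(s)=s(1-2s)^2\Big(1+2s(1-s)\big(2-s^2+2s(1-s)^2\big)\Big),
\]
and each factor on the right is non-negative on $[0,1]$.
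\end{proof}

Before analyzing the mechanism, we note that its sample size cannot be reduced.

\begin{thm}
Suppose that the outcome of a mechanism depends only on its own coin flips and on six ballots drawn independently and uniformly. Then its distortion exceeds 2, even for two alternatives on a line.
\end{thm}
\begin{proof}
If a fraction $s$ of the agents prefer $Y$ to $X$, then $Y$ is selected with probability $g(s)=\sum_{r=0}^6g_r\binom6rs^r(1-s)^{6-r}$ for some constants $g_r\in[0,1]$. If the distortion is at most 2, then (\ref{eq:two}) and its mirror image give $2(1-s)g(s)\le s$ and $2s(1-g(s))\le1-s$. These hold for rational $s$, and hence for all $s\in(0,1)$. So $g$ touches $\frac{s}{2(1-s)}$ from below at $s=\frac12$, which forces $g'(\frac12)=2$. However,
\[
g'(\tfrac12)=\frac1{64}\sum_{r=0}^6g_r\binom6r(4r-12)\le\frac{60+48+12}{64}<2 .\qedhere
\]
\end{proof}

\subsection{Tree Metrics}

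We treat $\alpha$-decisive agents throughout this subsection; the unrestricted case is $\alpha=1$. We start with the lower bound. Its value is that of \cite{GHS} for general metrics, and we include the short argument to show that stars are enough.

\begin{thm}\label{thm:star}
No mechanism has distortion less than $\frac{3+\alpha}{2}$ on the class of $\alpha$-decisive instances in trees.
\end{thm}
\begin{proof}
Take alternatives $A_1,\dots,A_\ell,B_1,\dots,B_\ell$ and agents $a_1,\dots,a_\ell,b_1,\dots,b_\ell$. Agent $a_r$ ranks $A_r$ first, then the other $A$'s, and then the $B$'s. Agent $b_r$ does the same with the letters exchanged. By symmetry, assume that the mechanism selects one of the $B$'s with probability at least $\frac12$.

Consider a star with legs $0,1,\dots,\ell$, each of length $\frac{1+\alpha}{2}$. Put every $A_r$ and every $a_r$ at the tip of leg $0$. Put $B_r$ at the tip of leg $r$, and $b_r$ on that leg at distance $\alpha$ from the tip. Then $b_r$ is at distance 1 from every alternative other than $B_r$, so this is an $\alpha$-decisive instance. We have $\cost(A_r)=\frac12$ and $\cost(B_r)=\frac12(2+\alpha-\frac{1-\alpha}{\ell})$. The distortion is therefore at least $\frac{3+\alpha}{2}-\frac{1-\alpha}{2\ell}$, and $\ell$ is arbitrary.
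\end{proof}

For the upper bound, let $T$ be the finite tree spanned by the instance, with all locations regarded as vertices. Root $T$ at an optimal alternative $X$. For a point $x\in T$, write $|x|=d(X,x)$, let $[X,x]$ be the path from the root to $x$, and let $T_x=\{y:x\in[X,y]\}$ be the subtree below $x$.

Given a jury, its \emph{median} $z$ is the deepest vertex whose subtree contains a majority of the jurors. Since $k$ is odd, every component of $T\setminus\{z\}$ contains fewer than half of the jurors. There may be no agent at $z$, but the jury behaves as though a dictator were located there.

\begin{lem}\label{lem:median}
Every Copeland winner of the jury is an alternative nearest to $z$.
\end{lem}
\begin{proof}
Suppose that $d(z,Y)<d(z,Z)$. A majority of the jurors lie outside the component of $T\setminus\{z\}$ containing $Z$. Each such juror $j$ has $d(j,Z)=d(j,z)+d(z,Z)>d(j,Y)$, so $Y$ defeats $Z$. Hence, if $r$ alternatives are nearest to $z$, each of them has at least $m-r$ victories, while every other alternative has at most $m-r-1$.
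\end{proof}

To take advantage of decisiveness, define the \emph{shadow} of agent $i$ to be the point $i'\in[X,i]$ with $|i'|=\frac{1+\alpha}{2}|i|$. Shadows do not depend on the jury. The next lemma says that the winner can be far from $X$ only if most of the jurors' shadows lie in its direction.

\begin{lem}\label{lem:shadow}
In an $\alpha$-decisive instance, let $W$ be the winner and let $y$ be the midpoint of $[X,W]$. Then a majority of the jurors have their shadows in $T_y$.
\end{lem}
\begin{proof}
If $|W|=0$ then $T_y=T$, so assume that $|W|>0$. By Lemma~\ref{lem:median} we have $d(z,W)\le d(z,X)$, which implies $z\in T_y$. It suffices to show that $j'\in T_y$ for each juror $j\in T_z$.

Such a juror has $d(j,W)\le d(j,z)+d(z,X)=|j|$. Thus two distinct alternatives, $X$ and $W$, are within distance $|j|$ of her, and by decisiveness her first choice $Y$ satisfies $d(j,Y)\le\alpha|j|$. Using Lemma~\ref{lem:median} again,
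\[
|W|\le|z|+d(z,W)\le|z|+d(z,Y)\le|z|+d(z,j)+d(j,Y)\le(1+\alpha)|j| .
\]
So $|j'|\ge|y|$. Both points lie on $[X,j]$, and therefore $j'\in T_y$.
\end{proof}

We can now charge the excess cost of the winner to the cost of $X$, one point of the tree at a time.

\begin{thm}\label{thm:tree}
For every $\alpha\in[0,1]$, Random Jury has distortion at most $\frac{3+\alpha}{2}$ on $\alpha$-decisive instances in trees. In particular, its distortion on every tree is at most 2.
\end{thm}
\begin{proof}
Let $s(x)$ be the fraction of agents whose shadows lie in $T_x$. Integrating with respect to length,
\[
\int_Ts(x)\,dx=\frac1n\sum_{i\in N}|i'|=\frac{1+\alpha}{2}\cost(X).
\]
Fix a jury, and let $W$ and $y$ be as in Lemma~\ref{lem:shadow}. For every agent $i$,
\[
d(i,W)-d(i,X)=|W|-2\len([X,i]\cap[X,W])\le2|y|-2\len([X,i']\cap[X,y]).
\]
Averaging over the agents gives $\cost(W)-\cost(X)\le2\int_{[X,y]}(1-s(x))\,dx$.

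By Lemma~\ref{lem:shadow}, a fixed point $x$ can lie on $[X,y]$ only if a majority of the jurors have their shadows in $T_x$. This has probability $\varphi(s(x))$. Thus, by Lemma~\ref{lem:poly},
\[
\E[\cost(W)]-\cost(X)\le\int_T2(1-s(x))\,\varphi(s(x))\,dx\le\int_Ts(x)\,dx=\frac{1+\alpha}{2}\cost(X).\qedhere
\]
\end{proof}

\subsection{Hyperbolic Metrics}

A finite $\delta$-hyperbolic metric can be approximated by a tree, but the error grows logarithmically with the number of points \cite{Gromov}, and the approximation changes the rankings. We argue directly instead, and obtain an error independent of $n$ and $m$.

Let $X$ be optimal, and write $|x|=d(X,x)$ and $\gp xy=\gp xy_X$. We will use that $0\le\gp xy\le\gp xx=|x|$, and that
\begin{equation}\label{eq:excess}
d(i,Y)-d(i,X)=|Y|-2\gp iY .
\end{equation}
Our first lemma takes the place of Lemma~\ref{lem:shadow}.

\begin{lem}\label{lem:king}
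If the metric is $\delta$-hyperbolic and $W$ is the winner, then a majority of the jurors $j$ satisfy $\gp jW\ge\frac12|W|-3\delta$.
\end{lem}
\begin{proof}
If $W=X$ or $W$ defeats $X$, this follows from (\ref{eq:excess}). Otherwise there is an alternative $Y$ such that a majority $S_1$ prefers $Y$ to $X$ and a majority $S_2$ prefers $W$ to $Y$. By (\ref{eq:excess}),
\[
\gp jY\ge\tfrac12|Y|\ \text{ for }j\in S_1,\qquad \gp jW\ge\gp jY+\tfrac12(|W|-|Y|)\ \text{ for }j\in S_2 .
\]
A juror in $S_1\cap S_2$ has both $\gp jY\ge\frac12|Y|$ and $\gp jW\ge\frac12|W|$. Hence (\ref{eq:hyp}) gives $\gp WY\ge\frac12\min\{|W|,|Y|\}-\delta$.

Suppose first that $|W|\le|Y|+2\delta$. For $j\in S_1$, both $\gp jY$ and $\gp YW$ are at least $\frac12|W|-2\delta$, and so $\gp jW\ge\frac12|W|-3\delta$.

Now suppose that $|W|>|Y|+2\delta$. For $j\in S_2$ we have $\gp jY<\gp jW-\delta$, so (\ref{eq:hyp}) forces $\gp jY\ge\gp WY-\delta\ge\frac12|Y|-2\delta$. It follows that $\gp jW\ge\frac12|W|-2\delta$.
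\end{proof}

Next we need a substitute for subtrees. For $t\ge0$, say that agents $i$ and $j$ are \emph{linked} at level $t$ if $\gp ij>t$. For a juror $j$, let $\deg_t(j)$ be the number of jurors linked to $j$, counting $j$ herself if $|j|>t$. Draw one more uniformly random agent $v$, independently of the jury, and define
\[
\Phi_t=\sum_j\frac1{\deg_t(j)},
\]
where the sum is over the jurors $j$ who have $\deg_t(j)>k/2$ and are not linked to $v$. In a tree, $\Phi_t$ is the indicator that some branch beyond depth $t$ contains most of the jury but not $v$. Its advantage is that it can be bounded even when being linked is not transitive.

\begin{lem}\label{lem:count}
In every metric space, $\E[\Phi_t]\le\frac12\Pr[\,|v|>t\,]$.
\end{lem}
\begin{proof}
Given $k$, all $k$ jurors contribute equally in expectation, so consider $k$ times the contribution of $j_1$. Condition on $j_1=u$. If $|u|\le t$, then $u$ is linked to no one and contributes nothing. Otherwise, let $s>0$ be the fraction of agents linked to $u$. Then $\deg_t(j_1)-1$ is binomial with parameters $k-1$ and $s$, and independently $v$ is not linked to $u$ with probability $1-s$. The conditional expectation is
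\[
k(1-s)\sum_{r>k/2}\frac1r\binom{k-1}{r-1}s^{r-1}(1-s)^{k-r}=\frac{(1-s)\mu_k(s)}{s}.
\]
Its average over $k$ is $(1-s)\varphi(s)/s$, which is at most $\frac12$ by Lemma~\ref{lem:poly}. Finally, $j_1$ and $v$ have the same distribution.
\end{proof}

\begin{thm}\label{thm:hyp}
If the distances among the agents and alternatives are $\delta$-hyperbolic, then Random Jury satisfies $\E[\cost(W)]\le2\,\opt+20\delta$.
\end{thm}
\begin{proof}
Fix the jury, its winner $W$, and $v$. Let $S$ be the majority given by Lemma~\ref{lem:king}. Call a level $t$ \emph{good} if
\[
\gp vW+\delta<t<\tfrac12|W|-4\delta
\]
and $t$ differs from $\gp jW$ by more than $\delta$ for every juror $j\notin S$. There are at most $\frac{k-1}{2}$ such jurors, so the good levels have total length at least $\frac12|W|-\gp vW-(k+4)\delta$.

We claim that $\Phi_t\ge1$ at every good level. Let $L$ be the set of jurors with $\gp jW>t+\delta$. It contains $S$. Every other juror, and also $v$, has product less than $t-\delta$ with $W$. By (\ref{eq:hyp}), any two members of $L$, equal or not, are linked. Also by (\ref{eq:hyp}), an agent $i$ who is linked to a member of $L$ has $\gp iW>t-\delta$. Therefore each member of $L$ has degree exactly $|L|>k/2$ and is not linked to $v$, which proves the claim.

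By (\ref{eq:excess}), we conclude that
\[
d(v,W)-d(v,X)\le2\int_0^\infty\Phi_t\,dt+2(k+4)\delta .
\]
We now take expectations. Since $\E[k]=\frac{29}{5}$, Lemma~\ref{lem:count} gives
\[
\E[\cost(W)]-\cost(X)\le\int_0^\infty\Pr[\,|v|>t\,]\,dt+\tfrac{98}{5}\delta\le\cost(X)+20\delta .\qedhere
\]
\end{proof}

\section{Lower Bounds Beyond Trees}

\subsection{Planes and Networks}

We begin with concrete spaces, where the obstruction can be seen in a single small election.

\begin{thm}\label{thm:plane}
Even with four alternatives, every mechanism has distortion at least $2.0028$ in the Euclidean plane, and at least $2+\frac3{104}$ in the Manhattan plane. The second bound also holds, for suitable edge lengths, on every finite connected graph that is neither a tree nor a cycle, when locations may lie anywhere along the edges.
\end{thm}
\begin{proof}
Consider the following profile with $2\ell+2$ agents:
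\[
\begin{array}{ll@{\qquad}ll}
\ell\text{ agents:}&A\succ C\succ D\succ B, & \ell\text{ agents:}&B\succ D\succ C\succ A,\\
1\text{ agent:}&C\succ A\succ D\succ B, & 1\text{ agent:}&D\succ B\succ C\succ A.
\end{array}
\]
We name the agents by their first choices, and use total costs in this proof. Suppose that a distribution $p$ has distortion at most $2+\eta$ on this profile, where $\eta\ge0$. The set of such distributions is convex, and is preserved by simultaneously exchanging $A$ with $B$ and $C$ with $D$. So we may assume that $p(A)+p(C)=p(B)+p(D)=\frac12$.

On a segment, put $A$ at $-2$, $C$ at $0$, and $B,D$ at $2$. Put the $A$-agents at $-1$, the $C$-agent at $0$, and all other agents at $1$. The costs of $A$ and $C$ are $4\ell+5$ and $2\ell+1$, and those of $B$ and $D$ are $4\ell+3$. Comparing $p$ with $C$ gives
\begin{equation}\label{eq:need}
2-(2\ell+4)\,p(C)\le(2\ell+1)\,\eta .
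\end{equation}
Thus $C$ must receive some probability. We now give instances in which that probability is too large. In each of them the $A$-agents are at $A$, the $C$-agent is at a point $w$, and the other $\ell+1$ agents are at a point $q$ equidistant from all of the alternatives.

In the Manhattan plane, take $\ell=5$ and
\[
w=(0,0),\quad A=(1,0),\quad C=(0,1),\quad q=(1,1),\quad B=D=(2,1).
\]
The costs of $A$, $C$, and $B$ are $7$, $17$, and $19$. Comparing $p$ with $A$ gives $10p(C)-1\le7\eta$, while (\ref{eq:need}) reads $2-14p(C)\le11\eta$. Adding these with weights 7 and 5 yields $3\le104\eta$.

A connected graph that is neither a tree nor a cycle contains a cycle and a further edge that meets it at some vertex $q$. Give the cycle total length 4, and all other edges length 10. Place $q,A,w,C$ at unit spacing around the cycle, and $B,D$ at distance 1 from $q$ along the further edge. The distances are the same as in the Manhattan instance, and the further edge contains a geodesic segment of length 4. So the same bound follows.

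In the Euclidean plane, take $\ell=16$ and
\[
w=(0,-2),\quad A=(-5,0),\quad C=(5,0),\quad q=(0,12),\quad B=D=(5,24).
\]
The costs of $A$, $C$, and $B$ are $221+\sqrt{29}$, $381+\sqrt{29}$, and $637+\sqrt{701}$. Since $\sqrt{701}-3\sqrt{29}>10.32$, comparing $p$ with $A$ gives $160p(C)-7.84\le226.4\eta$. Here (\ref{eq:need}) reads $2-36p(C)\le33\eta$. Adding these with weights 9 and 40 yields $9.44\le3357.6\eta$, so $\eta>0.0028$.
\end{proof}

\subsection{General Geodesic Spaces}

In an arbitrary space we cannot expect to find these particular configurations. Instead, we send $q$ and $B$ to infinity, and ask what distortion 2 implies about the remaining three points. Distance to the far-away point $q$ becomes a 1-Lipschitz function $h$, which we think of as height. The implication will be that
\begin{equation}\label{eq:star}
2d(a,c)+h(w)-h(a)\le3\max\{d(w,a),d(w,c)\}\quad\text{for all $a,c,w$ with }h(a)=h(c).
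\end{equation}
We first show that this inequality excludes cycles. A \emph{descending ray} from $x$ is a 1-Lipschitz path $\beta$, defined on $[0,\infty)$, with $\beta(0)=x$ and $h(\beta(t))=h(x)-t$. Such a path is automatically a geodesic.

\begin{lem}\label{lem:geometry}
Let $\cY$ be a geodesic space with a 1-Lipschitz function $h$ satisfying (\ref{eq:star}). If there is a descending ray from every point, then $\cY$ is a tree.
\end{lem}
\begin{proof}
\emph{Step 1: midpoints.} Let $h(a)=h(c)$, and let $w$ be the midpoint of a geodesic from $a$ to $c$. Then (\ref{eq:star}) gives $h(w)\le h(a)-\frac12d(a,c)$. Since $h$ is 1-Lipschitz, equality holds, and both halves of the geodesic descend to $w$ at unit rate.

\emph{Step 2: descending rays are unique.} Let $\beta_1,\beta_2$ be descending rays from the same point, and put $\Delta(t)=d(\beta_1(t),\beta_2(t))$. Fix $t$, and write $\Delta=\Delta(t)$. Let $a=\beta_1(t)$ and $c=\beta_2(t)$, and let $w$ be a midpoint of $a$ and $c$. By Step 1, the points $w$, $a'=\beta_1(t+\frac\Delta2)$, and $c'=\beta_2(t+\frac\Delta2)$ have the same height.

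Apply (\ref{eq:star}) to the pair $a',w$, with $a$ as the third point. This gives $2d(a',w)+\frac\Delta2\le\frac{3\Delta}2$, so $d(a',w)\le\frac\Delta2$. Likewise $d(c',w)\le\frac\Delta2$. Applying (\ref{eq:star}) to the pair $a',c'$, with $w$ as the third point, we obtain
\[
\Delta\big(t+\tfrac12\Delta(t)\big)\le\tfrac34\Delta(t).
\]
By iterating this inequality and using continuity, we see that for every $t$ the function $\Delta$ has a zero in $[t,t+2\Delta(t)]$. Suppose that $\Delta(t_1)>0$, and let $t_0$ be the last zero of $\Delta$ before $t_1$, which exists because $\Delta(0)=0$. For $t$ slightly larger than $t_0$, the interval $[t,t+2\Delta(t)]$ lies inside $(t_0,t_1)$, a contradiction. Hence $\beta_1=\beta_2$.

\emph{Step 3: nearby rays merge.} For $r\le h(x)$, let $\pi_r(x)$ be the point of height $r$ on the descending ray from $x$. A descending segment followed by a descending ray is again a descending ray. So by Steps 1 and 2, the rays from two points of equal height pass through their midpoint and coincide from there on.

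Now take any $x,y$ with $h(x)\ge h(y)$. The point $\pi_{h(y)}(x)$ is within distance $2d(x,y)$ of $y$. Therefore $\pi_r(x)=\pi_r(y)$ for all $r\le h(y)-d(x,y)$. It follows that $\pi_r$ is locally constant on the open set $\{h>r\}$, and hence constant along any path in that set.

\emph{Step 4: there are no cycles.} Suppose that $\cY$ contains a simple closed curve. A continuous real function on a circle is not injective, so the curve contains points $a\ne c$ of equal height. Let $w$ be the midpoint of a geodesic between them, and let $r=h(w)<h(a)$. We show that every path from $a$ to $c$ passes through $w$. This is a contradiction, because the two arcs of the curve meet only at $a$ and $c$.

If the path stays in $\{h>r\}$, then by compactness it stays in $\{h>r'\}$ for some $r'>r$, and so $\pi_{r'}(a)=\pi_{r'}(c)$. This is impossible, as these two points lie on the geodesic on opposite sides of $w$. So the path has a first point $y$ of height $r$. Every earlier point $x$ has $\pi_r(x)=\pi_r(a)=w$, and thus $d(x,w)=h(x)-r$. Letting $x$ approach $y$ gives $y=w$.
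\end{proof}

To obtain a gap that is uniform over all spaces, we derive (\ref{eq:star}) in a limit of spaces whose distortions approach 2. We recall the standard construction \cite[Chapter I.5]{BH}. Fix a non-principal ultrafilter $\omega$ on the positive integers, so that every bounded real sequence has a limit $\lim_\omega$. Let $\cX_1,\cX_2,\dots$ be metric spaces with base points $o_\nu\in\cX_\nu$. Their \emph{ultralimit} consists of the sequences $x=(x_\nu)$ with $x_\nu\in\cX_\nu$ and $d(o_\nu,x_\nu)$ bounded. Its metric is $d(x,y)=\lim_\omega d(x_\nu,y_\nu)$, and sequences at distance 0 are identified. Limits of geodesics are geodesics, so an ultralimit of geodesic spaces is geodesic.

In the next three lemmas, each $\cX_\nu$ is an unbounded geodesic space on which a mechanism $f_\nu$ has guarantee $(2+\eta_\nu,K_\nu)$, where $\eta_\nu\to0$ and $K_\nu\to0$. We let $\cY$ be their ultralimit, for any choice of base points.

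For rational $\epsilon\in(0,\frac14)$, fix a profile $\sigma_\epsilon$ in which the following fractions of agents hold the following rankings:
\[
\tfrac12-\epsilon:\ A\succ C\succ B,\qquad \epsilon:\ C\succ A\succ B,\qquad \tfrac12:\ B\succ C\succ A .
\]
Let $p=\lim_\omega f_\nu(\sigma_\epsilon)$. Suppose that for $\omega$-almost all $\nu$ we have an instance in $\cX_\nu$ with this profile, and that the costs are bounded independently of $\nu$. Then the limiting costs satisfy
\begin{equation}\label{eq:limit}
\sum_{Y}p(Y)\cost(Y)\le2\cost(Z)\qquad\text{for each }Z\in\{A,B,C\}.
\end{equation}
Instances on a segment already tell us what we need to know about $p$.

\begin{lem}\label{lem:forced}
We have $p(B)=\frac12$ and $p(C)\ge\frac{2\epsilon}{1+2\epsilon}$.
\end{lem}
\begin{proof}
Every $\cX_\nu$ contains a copy of $[-2,2]$. Put $B$ at 0 and $A,C$ at 2. If the $B$-agents are at 0 and all others are at 1, then $B$ costs $\frac12$ while $A$ and $C$ cost $\frac32$, so (\ref{eq:limit}) gives $p(B)\ge\frac12$. If the $B$-agents are at 1 and all others are at 2, these costs are exchanged, and so $p(B)\le\frac12$.

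Now put $A,C,B$ at $-2,0,2$, and their respective agents at $-1,0,1$. Their costs are $2+\epsilon$, $1-\epsilon$, and $2-\epsilon$. With $Z=C$, inequality (\ref{eq:limit}) becomes $2-(1+2\epsilon)p(C)\le2-2\epsilon$.
\end{proof}

We next define the height. Since $\cX_\nu$ is unbounded, it has a unit-speed geodesic $\gamma_\nu$ of length $\nu$ starting at $o_\nu$. The limit of these is a geodesic ray $\gamma$ in $\cY$. By the triangle inequality, $d(x,\gamma(\tau))-\tau$ is non-increasing in $\tau$ and bounded below. So the \emph{Busemann function}
\[
h(x)=\lim_{\tau\to\infty}\big(d(x,\gamma(\tau))-\tau\big)
\]
is well defined and 1-Lipschitz.

\begin{lem}\label{lem:star}
The function $h$ satisfies (\ref{eq:star}) on $\cY$.
\end{lem}
\begin{proof}
Fix $\epsilon$, and points $a=(a_\nu)$, $c=(c_\nu)$, $w=(w_\nu)$ with $h(a)=h(c)$. For a large number $\tau$ and all sufficiently large $\nu$, we build an instance in $\cX_\nu$. Let
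\[
q_\nu=\gamma_\nu(\tau),\qquad R_\nu=\min\{d(q_\nu,a_\nu),d(q_\nu,c_\nu)\},\qquad b_\nu=\gamma_\nu(\tau+R_\nu).
\]
Let $a'_\nu$ and $c'_\nu$ be the points at distance $R_\nu$ from $q_\nu$ on geodesics from $q_\nu$ to $a_\nu$ and to $c_\nu$. Put $C$ at whichever of $a'_\nu,c'_\nu$ is nearer to $w_\nu$, breaking a tie arbitrarily. Put $A$ at the other one, and $B$ at $b_\nu$. Finally, put the $A$-agents at $A$, the $C$-agents at $w_\nu$, and the $B$-agents at $q_\nu$.

We first take limits along $\omega$ with $\tau$ fixed, and denote them by dropping the index $\nu$. Below, $o(1)$ refers to then letting $\tau\to\infty$. Since $h(a)=h(c)$, we have $R=\tau+h(a)+o(1)$, and both $d(a,a')$ and $d(c,c')$ are $o(1)$. For $x\in\{a,c,w\}$,
\[
d(x,b)=\tau+R+h(x)+o(1)=2R+h(x)-h(a)+o(1).
\]
Hence, for large $\tau$ and $\omega$-almost all $\nu$, alternative $B$ is the farthest from both the $A$-agents and the $C$-agents. The $B$-agents are at distance exactly $R_\nu$ from all three alternatives. So the locations are consistent with $\sigma_\epsilon$.

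Write $u=\max\{d(w,a),d(w,c)\}$. The limiting costs satisfy
\begin{align*}
\cost(A)&=\tfrac12R+\epsilon u+o(1),\\
\cost(B)&=\tfrac32R+\epsilon\,(h(w)-h(a))+o(1),\\
\cost(C)-\cost(A)&\ge(\tfrac12-2\epsilon)\,d(a,c)-o(1).
\end{align*}
The last line holds because replacing $A$ by $C$ costs each $A$-agent $d(A,C)$, saves each $C$-agent at most $d(A,C)$, and does not affect the $B$-agents. Since $p(B)=\frac12$, inequality (\ref{eq:limit}) with $Z=A$ can be written as
\[
\cost(B)+2p(C)\big(\cost(C)-\cost(A)\big)\le3\cost(A).
\]
The terms in $R$ cancel. We apply the bound on $p(C)$ from Lemma~\ref{lem:forced}, let $\tau\to\infty$, and divide by $\epsilon$, to obtain
\[
h(w)-h(a)+\frac{2(1-4\epsilon)}{1+2\epsilon}\,d(a,c)\le3u .
\]
Neither $\cY$ nor $h$ depends on $\epsilon$, so letting $\epsilon\to0$ proves (\ref{eq:star}).
\end{proof}

It remains to supply the descending rays required by Lemma~\ref{lem:geometry}. We obtain them by enlarging the space.

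\begin{lem}\label{lem:limit}
The ultralimit $\cY$ is a tree.
\end{lem}
\begin{proof}
Let $x\in\cY$ and $\zeta>0$. For all large $\tau$, a unit-speed geodesic $\beta$ from $x$ to $\gamma(\tau)$ satisfies
\begin{equation}\label{eq:approx}
h(x)-t\le h(\beta(t))\le d(\beta(t),\gamma(\tau))-\tau\le h(x)-t+\zeta ,
\end{equation}
and its length can be made as large as we wish.

Let $\cY^*$ be the ultralimit of the constant sequence $\cY,\cY,\dots$ with base point $\gamma(0)$, and define $h^*(x)=\lim_\omega h(x_\nu)$. This is a geodesic space containing an isometric copy of $\cY$, and $h^*$ is 1-Lipschitz. Given $x=(x_\nu)\in\cY^*$, choose geodesics from $x_\nu$ as in (\ref{eq:approx}), with $\zeta=1/\nu$ and length at least $\nu$. Their limit is a descending ray from $x$.

Next, suppose that $h^*(a)=h^*(c)$. By (\ref{eq:approx}) and the intermediate value theorem, we can move the higher of $a_\nu,c_\nu$ by at most $|h(a_\nu)-h(c_\nu)|+1/\nu$ so that their heights become equal. This does not change the points $a,c\in\cY^*$. Applying Lemma~\ref{lem:star} for each $\nu$ and taking the limit shows that $h^*$ satisfies (\ref{eq:star}).

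By Lemma~\ref{lem:geometry}, $\cY^*$ has no simple closed curve, and hence neither does $\cY$.
\end{proof}

To return from the limit to the original spaces, we need to know that a space which is not a tree fails to be one by a definite amount at some scale. Call a geodesic triangle \emph{fat} if its perimeter $P$ is positive and some point on one side is at distance at least $P/33$ from the union of the other two sides. The following is immediate from Theorems 1 and 2 of Frigerio and Sisto, which have the threshold $\frac1{32}$.

\begin{lem}[\cite{FS}]\label{lem:fat}
A geodesic space that is not a tree contains a fat triangle. A geodesic space that is not hyperbolic contains fat triangles of arbitrarily large perimeter.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two equalities follow from Theorems~\ref{thm:tree} and~\ref{thm:hyp}, together with the lower bound of 2 derived from (\ref{eq:two}).

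Suppose that no $\eta_0>0$ makes both inequalities true. Then for each $\nu$ there is an unbounded geodesic space $\cX_\nu$ with a mechanism of guarantee $(2+\frac1\nu,K_\nu)$, such that either $K_\nu=0$ and $\cX_\nu$ is not a tree, or $\cX_\nu$ is not hyperbolic. In both cases, Lemma~\ref{lem:fat} provides a fat triangle of perimeter $P_\nu\ge\nu K_\nu$.

Divide the metric of $\cX_\nu$ by $P_\nu$, and take a vertex of this triangle as the base point. Rescaling does not change any rankings, so the same mechanism now has guarantee $(2+\frac1\nu,\frac1\nu)$. By Lemma~\ref{lem:limit}, the ultralimit of the rescaled spaces is a tree. But the limit of the fat triangles is a geodesic triangle in which a point on one side is at distance at least $\frac1{33}$ from the other two sides. No tree contains such a triangle.
\end{proof}

\section{Conclusion}

Among unbounded geodesic spaces, the distortion-2 conjecture holds exactly for trees, and holds up to an additive constant exactly for hyperbolic spaces. Wherever it holds in this class, a jury of at most seven random agents achieves it. Wherever it fails, it fails by at least a fixed amount, and reading every ballot does not help. In particular, it fails in Euclidean space of every dimension greater than one.

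Several questions remain. Our lower bound for general spaces needs room to place an alternative far away, so bounded spaces are not fully classified. For finite networks with arbitrary edge lengths, Theorems~\ref{thm:tree} and~\ref{thm:plane} leave one case open, namely the circle. It would be interesting to find the best value of $\eta_0$, and the optimal distortion in the Euclidean plane, which we now know to lie between $2.0028$ and $2.1248$. Finally, the optimal distortion for $\alpha$-decisive agents is $1+\alpha$ in the 1-Euclidean setting of \cite{AP} and $\frac{3+\alpha}{2}$ over all trees. Our lower bound uses stars with many legs, and we do not know how the answer depends on the maximum degree.

\end{document}
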